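# The Exact Regret of Randomized Finite-Memory Least-Squares Prediction of Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the prediction of an individual sequence by a randomized time-invariant machine with $K$ states that competes with the best constant predictor. For the square-error loss, Meron and Feder showed that the optimal asymptotic regret is of order $1/K$. We determine it exactly, for every $K$. It is the number $R$ for which the recursion $f_{j+1}-R/(1-f_{j+1})=f_j+R/f_j$ climbs from $\sqrt R$ to $1-\sqrt R$ in $K-1$ steps. The same number is the minimax mean-square error in estimating a Bernoulli parameter with $K$ states. Thus, at every memory size, individual sequences are exactly as hard to predict as Bernoulli sequences. For the 0–1 loss, we show that individual sequences are strictly harder for every $K\ge3$.**

***Index Terms*—Finite-state machines, individual sequences, least favorable prior, minimax regret, universal prediction.**

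## I. Introduction

A universal predictor has to perform almost as well as a reference predictor tuned to the data. In the probabilistic setting the data come from an unknown source, here a Bernoulli source. In the individual-sequence setting they are arbitrary. In both settings, a predictor with only $K$ states suffers a regret that does not vanish with time.

Meron and Feder [12] studied how this regret depends on $K$. For the square-error loss, they proved that a randomized machine has regret $O(1/K)$ on all sequences [12, Theorem 7]. This matches, in order, the lower bound of Leighton and Rivest [11] for Bernoulli sources. They conjectured that the agreement reflects a general principle: under regularity conditions, randomizing the predictor removes the advantage of a malicious sequence over a random one.

This paper asks for the optimal regret itself, at a given $K$, and asks whether the principle holds as an equality. Our findings are the following.

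1) For the square-error loss and every $K$, the minimax regret on individual sequences is a number $\rho_K$ given by a scalar recursion. This holds for binary sequences and for sequences in $[0,1]$.

2) The minimax regret for Bernoulli sources is also $\rho_K$. This solves the randomized estimation problem of [11] exactly, and proves the principle for this loss with no error term.

3) For Bernoulli sources, the outputs and the limiting state distribution of an optimal machine are unique. No deterministic machine is optimal when $K\ge3$.

4) As $K$ grows, $1/\rho_K=6K+3\ln K+O(1)$.

5) For the 0–1 loss, the two settings have different minimax regrets for every $K\ge3$.

Section II gives the definitions and Section III reviews earlier work. The square-error loss is treated in Section IV and the 0–1 loss in Section V. Section VI concludes.

## II. Definitions and Notation

Throughout, $N=K-1$ and $q=1-p$. A *randomized $K$-state machine* $U$ consists of an initial distribution on $\{0,\dots,N\}$, two stochastic matrices $P_0,P_1$, and outputs $b_0,\dots,b_N\in[0,1]$. At time $t$ it occupies a state $S_t$, predicts $b_{S_t}$, observes $x_t\in\{0,1\}$, and moves according to $P_{x_t}$. A machine for sequences in $[0,1]$ has a matrix $P_x$ for each $x\in[0,1]$.

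The square-error loss is $l(b,x)=(b-x)^2$, and the 0–1 loss is $l(b,x)=|b-x|$. As in [12], the sequence does not depend on the machine's random choices. We define

$$R_n(U)=\max_{x_1^n}\frac1n\left(E\sum_{t=1}^n l(b_{S_t},x_t)-\min_b\sum_{t=1}^n l(b,x_t)\right),\qquad R^{\rm ind}(U)=\limsup_{n\to\infty}R_n(U).$$

For a Bernoulli$(p)$ input, $S_t$ is a Markov chain with matrix $pP_1+qP_0$. Let $\pi_i(p)$ be the limit of $n^{-1}\sum_{t\le n}\Pr(S_t=i)$, and let $\bar l(b,p)=p\,l(b,1)+q\,l(b,0)$. The regret in the probabilistic setting is

$$R^{\rm prob}(U)=\sup_{0<p<1}\left(\sum_i\pi_i(p)\bar l(b_i,p)-\min_b\bar l(b,p)\right).$$

For the square-error loss, the expression in parentheses is the estimation *risk* $\sum_i\pi_i(p)(b_i-p)^2$.

We write $R^{\rm ind}(K)$ and $R^{\rm prob}(K)$ for the infima over all $K$-state machines. For any random input that is independent of the machine, the expected average excess loss over a fixed constant is at most $R_n(U)$. In particular,

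$$R^{\rm prob}(K)\le R^{\rm ind}(K).\tag{1}$$

## III. Previous Results

### A. The Probabilistic Setting

Hellman and Cover [7] found the exact error probability of $K$-state machines that decide between two sources. For estimation, Samaniego [14] introduced a machine with a binomial stationary distribution and risk $O(1/K)$, now known as the imaginary sliding window (ISW). Leighton and Rivest [11] proved a lower bound of the same order. Berg, Ordentlich, and Shayevitz [2] attained this order with deterministic machines. See [3] for a survey.

We use the Markov chain tree theorem [11]. In a chain with one closed class, the stationary probability of state $i$ is proportional to the total weight of the spanning trees directed toward $i$. The weight of a tree is the product of its transition probabilities. The following consequence is also the starting point of [11].

*Lemma 1:* For every $K$-state machine there are $c_{ij}\ge0$, not all zero, such that for $0<p<1$

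$$\pi_i(p)=\frac1{Z(p)}\sum_{j=0}^N c_{ij}p^jq^{N-j},\qquad Z(p)=\sum_{i,j}c_{ij}p^jq^{N-j}.$$

*Proof:* Restart the machine from its initial distribution with probability $\epsilon$ at each step. The new chain has one closed class, and its transition probabilities are linear forms in $(p,q)$ with nonnegative coefficients. A spanning tree has $N$ edges, so the stationary distribution has the stated form. Normalize the coefficients to sum to one.

This stationary distribution is an Abel mean of the original state distributions, so it tends to $\pi(p)$ as $\epsilon\to0$. Now take a subsequence along which the coefficients converge. □

### B. Individual Sequences

For deterministic machines and the square-error loss, [12] gives an upper bound of order $K^{-2/3}$ and a lower bound of order $K^{-4/5}$. Ingber and Feder [9] studied such machines further. Dar and Feder [5] showed that $K^{-2/3}$ is the optimal order for sequences in $[0,1]$.

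The $O(1/K)$ bound of [12] for randomized machines uses the ISW. It rests on the observation that the expected prediction of the ISW is an exponentially weighted average of the past. We keep this property, but impose it on an auxiliary function of the state.

## IV. Exact Minimax Prediction for the Square-Error Loss

### A. The Optimal Regret

For $0<R\le1/4$, put $s=\sqrt R$ and

$$\alpha(f)=f+\frac Rf,\qquad \beta(f)=f-\frac R{1-f}.$$

Both functions are increasing on $[s,1-s]$.

*Lemma 2:* For every $K\ge1$ there is exactly one $R\in(0,1/4]$ for which some $f_0,\dots,f_N\in[s,1-s]$ satisfy

$$f_0=s,\qquad \beta(f_{j+1})=\alpha(f_j)\quad(0\le j<N),\qquad f_N=1-s.\tag{2}$$

The $f_j$ are unique and strictly increasing, and $f_{N-j}=1-f_j$.

The proof is in Appendix I. We denote this value of $R$ by $\rho_K$. For example,

$$\rho_1=\tfrac14,\quad \rho_2=\tfrac1{16},\quad \rho_3=\tfrac{3-2\sqrt2}{4},\quad \rho_4\approx0.03314,\quad \rho_5\approx0.02715.$$

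*Theorem 1:* For the square-error loss and every $K\ge1$,

$$R^{\rm ind}(K)=R^{\rm prob}(K)=\rho_K.$$

The same holds if the individual sequences take values in $[0,1]$.

For $K=1$ the best output is $1/2$ and the theorem is immediate. For $K\ge2$ it follows from (1) and Theorems 2 and 3 below.

In the rest of this section $K\ge2$ and $R=\rho_K$. By (2), we may define $y_0<\dots<y_K$ by

$$y_j=\beta(f_j),\qquad y_{j+1}=\alpha(f_j)\qquad(0\le j\le N).$$

These satisfy $y_{K-j}=1-y_j$. Since $2s=y_1\le y_N=1-2s$, we have $s\le1/4$. Hence $y_0=s(1-2s)/(1-s)$ lies in $[2s/3,s]$, and all the $y_j$ lie in $(0,1)$. With $D_j=f_j(1-f_j)-R>0$, we have

$$y_j=\frac{D_j}{1-f_j},\qquad 1-y_{j+1}=\frac{D_j}{f_j}.\tag{3}$$

### B. The Ladder Machine

Associate with state $j$ the *level*

$$e_j=f_j+\frac{R(2f_j-1)}{D_j}.$$

Substitution of (3) gives

$$y_je_j=f_j^2-R,\qquad (1-y_{j+1})(1-e_j)=(1-f_j)^2-R.\tag{4}$$

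In particular, $e_0=0$ and $e_N=1$. The function $(2f-1)/(f(1-f)-R)$ is increasing on $[s,1-s]$. Therefore

$$e_{j+1}-e_j\ge f_{j+1}-f_j=\frac R{f_j}+\frac R{1-f_{j+1}}\ge4R.$$

Fix $0<\eta\le4R$. The *ladder machine* $U_\eta$ starts in state $0$ and predicts $f_j$ in state $j$. On input $x\in[0,1]$, it moves up one state or down one state with respective probabilities

$$\frac{\eta\,x(1-e_j)}{e_{j+1}-e_j}\qquad\text{and}\qquad\frac{\eta\,(1-x)e_j}{e_j-e_{j-1}}.$$

Otherwise it stays in place. The first probability is read as zero for $j=N$, and the second for $j=0$.

*Theorem 2:* For sequences in $[0,1]$ and every $n$,

$$R_n(U_\eta)\le\rho_K+\frac\eta2+\frac3{2\eta n}.$$

On a Bernoulli$(p)$ source, the risk of $U_\eta$ equals $\rho_K$ for every $p\in(0,1)$.

*Proof:* Let $\mu_t=E\,e_{S_t}$. The transition probabilities give

$$\mu_1=0,\qquad \mu_{t+1}=\mu_t+\eta(x_t-\mu_t).\tag{5}$$

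Define a nonnegative potential by $\Phi_0=0$ and $\Phi_j-\Phi_{j-1}=y_j(e_j-e_{j-1})$. In state $j$ and on input $x$, its expected increment divided by $\eta$ is, by (4),

$$\begin{aligned}
xy_{j+1}(1-e_j)-(1-x)y_je_j&=R+x(1-e_j)-x(1-f_j)^2-(1-x)f_j^2\\
&=R+x(x-e_j)-(f_j-x)^2.
\end{aligned}\tag{6}$$

The potential starts at zero, so summing over time yields

$$E\sum_t(f_{S_t}-x_t)^2\le nR+\sum_tx_t^2-\sum_tx_t\mu_t.\tag{7}$$

Squaring (5) and summing gives

$$\sum_tx_t\mu_t=\sum_t\mu_t^2+\frac{\mu_{n+1}^2}{2\eta}-\frac\eta2\sum_t(x_t-\mu_t)^2.$$

Let $\bar x$ be the empirical mean. By (5), $\sum_t\mu_t=n\bar x-\mu_{n+1}/\eta$. Using $\mu_t^2\ge2\bar x\mu_t-\bar x^2$, we obtain

$$\sum_tx_t\mu_t\ge n\bar x^2-\frac{4\bar x\mu_{n+1}-\mu_{n+1}^2}{2\eta}-\frac{\eta n}2\ge n\bar x^2-\frac3{2\eta}-\frac{\eta n}2.$$

The best constant has loss $\sum_tx_t^2-n\bar x^2$, so (7) proves the first claim.

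For a Bernoulli$(p)$ source, the level and the potential have zero expected increments under the stationary distribution. The first fact gives $E\,e_S=p$. The second, by (6), gives an expected loss of $R+pq$. The risk is therefore $R$. □

Letting $\eta\to0$ shows that $R^{\rm ind}(K)\le\rho_K$.

### C. Lower Bound

*Theorem 3:* Every $K$-state machine satisfies $R^{\rm prob}(U)\ge\rho_K$.

We first outline the proof. By Lemma 1, the state can be viewed as a noisy observation of an index $j$ whose likelihood is proportional to $p^jq^{N-j}/Z(p)$. As in [8], we look for a least favorable prior. We take it proportional to $Z(p)\,d\nu(p)$, so that the posterior given $j$ does not depend on the machine. We want every such posterior to have variance exactly $R$. This prescribes $K+2$ moments of $\nu$, up to scale, and the difficulty is to show that a positive measure with these moments exists.

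To do so, we interpolate the $y_j$ by a *Pick function*, that is, a holomorphic map of the upper half-plane $\mathbb H$ into itself. The use of a Riemann map to interpolate an iteration goes back to Kneser [10]. The passage from the interpolant to a measure adapts an idea developed for Bernstein functions by Bertoin and Yor [4] and by C. Berg [1].

Three classical facts are needed.

- **(F1)** Given two Jordan domains on the Riemann sphere, each with a positively oriented triple of boundary points, there is a unique conformal map between them that extends to a homeomorphism of the closures and matches the triples [13, Ch. 2].

- **(F2)** If a Pick function $L$ extends continuously, with real values, to an open interval $I$, then on $I$ we have $L'(t)=c+\int(\xi-t)^{-2}\,d\mu(\xi)$. Here $c\ge0$ and $\mu$ is a positive measure on $\mathbb R\setminus I$ [6, Ch. II].

- **(F3)** For every real $c$ and every finite positive measure $G$ on $\mathbb R$, there is an infinitely divisible random variable $\Theta$ such that
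$$\ln E\,e^{t\Theta}=ct+\int\frac{e^{tu}-1-tu}{u^2}\,dG(u)\tag{8}$$
for all real $t$, where both sides may be $+\infty$. If $G\ne0$, then $\Theta$ is unbounded [15, Secs. 8, 24, 25].

Integrands are defined at $u=0$ by continuity.

*Lemma 3:* There is a Pick function $W$, continuous on $\overline{\mathbb H}$, that is real and increasing on $[-K/2,K/2]$ and satisfies

$$W(j-K/2)=2y_j-1\qquad(0\le j\le K).$$

*Proof:* Put $\sigma=2s\le1/2$, $z_j=2f_j-1$, $w_j=2y_j-1$, and

$$A(z)=z+\frac{\sigma^2}{z+1},\qquad B(z)=z+\frac{\sigma^2}{z-1}.$$

Then $B(z_j)=w_j$ and $A(z_j)=w_{j+1}$. Also, $z_j\le1-\sigma$, $w_N=1-2\sigma$, and $w_{K-j}=-w_j$. Write $z^*=-\bar z$ for reflection in the imaginary axis. We have

$$A(z^*)=B(z)^*,\qquad \operatorname{Im}A(z)=\left(1-\frac{\sigma^2}{|z+1|^2}\right)\operatorname{Im}z.\tag{9}$$

*Step 1: The iteration preserves a quadrant.* The Joukowski map $B$ is a homeomorphism of $\{z\in\overline{\mathbb H}:|z-1|\ge\sigma\}$ onto $\overline{\mathbb H}$, conformal between the interiors. It maps $(-\infty,1-\sigma]$ increasingly onto $(-\infty,1-2\sigma]$. Let $B^{-1}$ be its inverse, and let $T=A\circ B^{-1}$.

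Let $Q$ be the closed first quadrant. If $\operatorname{Re}z\le0$ then $\operatorname{Re}B(z)<0$, so $B^{-1}(Q)\subset Q$. Also $A(Q)\subset Q$. Hence $T$ maps $Q$ continuously into $Q$. It is holomorphic on $\mathbb H$ and, by (9), maps $Q\cap\mathbb H$ into itself. On $[0,1-2\sigma]$ it is real and increasing, and $T(w_j)=w_{j+1}$ for $j\le N$.

*Step 2: A fundamental domain.* Let $\xi_0\in(0,1/2]$ solve $\xi_0(1-\xi_0)=\sigma^2$. For $0<\xi\le\xi_0$ and $v\ge0$,

$$\operatorname{Re}B(\xi+iv)\le0\iff v\le g(\xi):=\sqrt{\frac{(1-\xi)\big(\sigma^2-\xi(1-\xi)\big)}{\xi}},$$

and equality on one side is equivalent to equality on the other. The function $g$ is positive on $(0,\xi_0)$, vanishes at $\xi_0$, and tends to infinity at $0$. Thus, with $g(0)=\infty$,

$$\Omega=\{\xi+iv:\ |\xi|<\xi_0,\ 0<v<g(|\xi|)\}$$

is a Jordan domain on the sphere.

Let $z$ be a finite point of $\overline\Omega$. Then $|z\pm1|\ge1-\xi_0\ge\sigma$, and $|z\pm1|>\sigma$ if $z\in\mathbb H$. If $\operatorname{Re}z<0$, then $\operatorname{Re}A(z)=-\operatorname{Re}B(z^*)\ge0$. Together with (9), this shows that $A(z)\in Q$, and that $A(z)\in\mathbb H$ whenever $z\in\mathbb H$.

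By (F1), let $\zeta$ map the half-strip $\{t\in\mathbb H:|\operatorname{Re}t|<1/2\}$ onto $\Omega$, sending $-1/2,\,1/2,\,\infty$ to $-\xi_0,\,\xi_0,\,\infty$. Uniqueness gives $\zeta(t^*)=\zeta(t)^*$. The base of the strip is mapped increasingly onto $[-\xi_0,\xi_0]$, with $\zeta(0)=0$. The right side is mapped onto the graph of $g$, where $B$ is purely imaginary.

*Step 3: Continuation.* Define

$$W(t)=A\big(\zeta(t-1/2)\big)\in Q\qquad(0\le\operatorname{Re}t\le1,\ \operatorname{Im}t\ge0).$$

For $v\ge0$ and $z=\zeta(1/2+iv)$, we get

$$W(iv)=A(z^*)=B(z)^*=B(z),\qquad W(1+iv)=A(z)=T(W(iv)).$$

By the second identity, the rule $W(t+1)=T(W(t))$ extends $W$ continuously to $Q$. By the first, $W(iv)$ is purely imaginary, so the rule $W(t^*)=W(t)^*$ extends it continuously to $\overline{\mathbb H}$.

The extension maps $\mathbb H$ into $\mathbb H$ and is holomorphic off the lines $\operatorname{Re}t\in\mathbb Z$. By Morera's theorem it is holomorphic on all of $\mathbb H$.

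*Step 4: Real values.* The function $W$ is real and increasing on $[0,1]$, with $W(0)=0$ and $W(1/2)=A(0)$. If $K$ is even, then $w_{K/2}=0$. If $K$ is odd, then $z_{N/2}=0$, so $w_{(K+1)/2}=A(0)$. The interpolation condition therefore holds for $j=\lceil K/2\rceil$.

Suppose it holds for some $j$ with $K/2\le j\le N$, and that $W$ is real and increasing on $[0,j-K/2]$. The values of $W$ there lie in $[0,1-2\sigma]$. Applying $T$ gives both statements for $j+1$. Induction and reflection complete the proof. □

*Lemma 4:* There is a finite measure $\nu$ on $(0,1)$, with infinite support, such that for each $0\le j\le N$ the probability measure proportional to $p^jq^{N-j}d\nu(p)$ has mean $f_j$ and variance $R$.

*Proof:* The function $L=\ln\frac{1+W}{1-W}$ is a nonconstant Pick function. It is continuous and real on $[-K/2,K/2]$, with $L(0)=0$ and

$$L(j-K/2)=\ln\frac{y_j}{1-y_j}.$$

For $|t|<K/2\le|\xi|$, the number $(\xi-t)^{-2}$ is the integral of $|u|e^{-\xi u}e^{tu}$ over the half-line $\xi u>0$. Hence (F2) gives a nonzero positive measure $\kappa$ such that

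$$L'(t)=\int e^{tu}\,d\kappa(u)\qquad(|t|<K/2).$$

In particular, $\int(1+|u|)\,d\kappa<\infty$. By Tonelli's theorem and the continuity of $L$,

$$L(t)=\int\frac{e^{tu}-1}u\,d\kappa(u)\qquad(|t|\le K/2).\tag{10}$$

The measure $dG=\frac u{e^u-1}\,d\kappa$ is finite, since its density is at most $1+|u|$. Let $\Theta$ be given by (F3), and call the function in (8) $\Psi(t)$. As integrands against $\kappa$, those of $\Psi(t+1)$ and $\Psi(t)$ differ by

$$\frac{e^{tu}-1}u+\left(\frac1u-\frac1{e^u-1}\right).$$

The term in parentheses lies in $(0,1)$ and does not depend on $t$. So, by (10), this difference is integrable for $|t|\le K/2$.

Since $\Psi(0)=0$, it follows that $\Psi(1)$ is finite. By convexity $\Psi$ is finite on $[0,1]$, and then by unit shifts on $[-K/2,K/2+1]$. We can choose $c$ in (8) so that

$$\Psi(t+1)-\Psi(t)=L(t)\qquad(|t|\le K/2).$$

Let $\nu$ be the image of the measure $e^{-K\theta/2}(1+e^\theta)^{K+1}\Pr(\Theta\in d\theta)$ under $p=e^\theta/(1+e^\theta)$. Then

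$$m_j:=\int p^jq^{K+1-j}\,d\nu=e^{\Psi(j-K/2)}\qquad(0\le j\le K+1).$$

Thus $\nu$ is finite, and $m_{j+1}/m_j=y_j/(1-y_j)$. Its support is infinite because $\Theta$ is unbounded.

Under the probability measure proportional to $p^jq^{N-j}d\nu$, the moments $(Eq^2,Epq,Ep^2)$ are proportional to $(m_j,m_{j+1},m_{j+2})$. By (3), they are proportional to

$$\big((1-f_j)^2+R,\ \ f_j(1-f_j)-R,\ \ f_j^2+R\big).$$

The identity $E(p+q)^2=1$ shows that the factor of proportionality is one. Therefore $Ep=f_j$ and $Ep^2=f_j^2+R$. □

We can now prove Theorem 3.

*Proof:* Take the $c_{ij}$ of Lemma 1 and consider the polynomial

$$F(p)=Z(p)\Big(\sum_i\pi_i(p)(b_i-p)^2-R\Big)=\sum_{i,j}c_{ij}p^jq^{N-j}\big((b_i-p)^2-R\big).$$

By Lemma 4,

$$\int F\,d\nu=\sum_{i,j}c_{ij}(b_i-f_j)^2\int p^jq^{N-j}\,d\nu\ \ge\ 0.\tag{11}$$

Hence $F(p)\ge0$ for some $p\in(0,1)$, and the risk at that $p$ is at least $R$. □

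This completes the proof of Theorem 1.

### D. Uniqueness and Dependence on $K$

By detailed balance, the stationary distribution of the ladder machine is proportional to $a_jp^jq^{N-j}$, where

$$a_0=1,\qquad a_{j+1}=a_j\,\frac{1-e_j}{e_{j+1}}>0.$$

*Theorem 4:* If a $K$-state machine has $R^{\rm prob}(U)=\rho_K$, then its states can be numbered so that $b_j=f_j$ and $\pi_j(p)\propto a_jp^jq^{N-j}$. Its only moves are one state up on a "1" and one state down on a "0." If $K\ge3$, its transitions are not deterministic.

*Proof:* Here $F\le0$ on $(0,1)$. By (11), $c_{ij}=0$ unless $b_i=f_j$, and $F$ vanishes on the infinite support of $\nu$. Thus $F\equiv0$. With $a'_j=\sum_ic_{ij}$, this reads

$$\sum_ja'_jp^jq^{N-j}\Big[(f_j^2-R)q^2-2\big(f_j(1-f_j)+R\big)pq+\big((1-f_j)^2-R\big)p^2\Big]=0.$$

For $j\ge1$ we have $f_j^2>R$, so the coefficient of $p^jq^{N+2-j}$ determines $a'_j$ from its predecessors. By Theorem 2, $(a_j)$ satisfies the same identity. Hence $(a'_j)$ is a positive multiple of $(a_j)$. Each of the $K$ distinct values $f_j$ is therefore the output of exactly one state, which proves the first claim.

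With $z=p/q$, the balance equation at state $j$ becomes

$$a_jz^j\big[(1-P_0(j,j))+z(1-P_1(j,j))\big]=\sum_{i\ne j}a_iz^i\big[P_0(i,j)+zP_1(i,j)\big].$$

All coefficients are nonnegative, and only $z^j$ and $z^{j+1}$ occur on the left. This proves the second claim, and also gives $a_0P_1(0,1)=a_1P_0(1,0)$.

For $K\ge3$ we have $a_1=1/e_1>a_0$. A deterministic machine would then need $P_1(0,1)=P_0(1,0)=0$. State $0$ would be isolated and $\pi_0(p)$ would be constant, contrary to the first claim. □

*Theorem 5:* As $K\to\infty$,

$$\frac1{\rho_K}=6K+3\ln K+O(1).$$

The proof is in Appendix II.

For comparison, the stationary state of the ISW is Binomial$(N,p)$. With any outputs, its worst risk is at least $1/\big(4(1+\sqrt N)^2\big)$ [8]. This equals $\rho_K$ for $K\le3$, exceeds it at $K=4$, and is asymptotically $\frac32\rho_K$.

## V. Separation of the Two Settings for the 0–1 Loss

We now show that equality in (1) depends on the loss function.

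*Theorem 6:* For the 0–1 loss and every $K\ge3$, $R^{\rm ind}(K)>R^{\rm prob}(K)$.

The idea is that a machine that is nearly optimal for Bernoulli sources spends nearly all its time in two states. An input that switches between two sources at a suitable rate exploits this. Let

$$\tau=\max_{\lambda>1}\frac{\lambda-1}{(\lambda+1)(1+\lambda^N)}.$$

Consider the saturated counter of [7], which on the appropriate input leaves an extreme state only with probability $\epsilon$. Set $b_0=0$ and $b_N=1$. Its stationary weights are $q^N$, $\epsilon p^jq^{N-j}$ for $0<j<N$, and $p^N$. Letting $\epsilon\to0$ gives $R^{\rm prob}(K)\le\tau$. It remains to prove $R^{\rm ind}(K)>\tau$.

Fix a maximizer $\lambda$ and put

$$\Lambda=\lambda^N,\qquad p_+=\frac\lambda{1+\lambda},\qquad p_-=1-p_+,\qquad v=p_+-p_-,$$

so that $\tau=v/(1+\Lambda)$. The first-order condition is $N(\lambda-\lambda^{-1})\Lambda=2(1+\Lambda)$. Since $\Lambda-\Lambda^{-1}>N(\lambda-\lambda^{-1})$ for $N\ge2$, we get

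$$\Lambda>3.\tag{12}$$

Let $P^\pm$ and $\pi^\pm$ denote the transition matrix and the limiting distribution under Bernoulli$(p_\pm)$. The next lemma is the near-equality case of the Hellman–Cover bound, whose argument we repeat.

*Lemma 5:* Consider a sequence of $K$-state machines with $\limsup R^{\rm ind}(U)\le\tau$. They are eventually irreducible, and their states can be numbered so that

$$b_0\to0,\qquad b_N\to1,\qquad \pi_0^+,\ \pi_N^-\to\frac1{1+\Lambda},\qquad \pi_i^\pm\to0\quad(0<i<N).$$

*Proof:* Take an irreducible machine with $k$ states, numbered in nondecreasing order of $r_i=\pi_i^+/\pi_i^-$. The stationary flow $J^\pm>0$ between $\{0,\dots,i\}$ and its complement is the same in both directions. Since $\lambda^{-1}P^-\le P^+\le\lambda P^-$ entrywise,

$$\lambda^{-1}r_{i+1}J^-\le J^+\le\lambda r_iJ^-.$$

Hence $r_{i+1}\le\lambda^2r_i$.

The regrets on the two sources are $vE_\pm$, where $E_+=\sum_i\pi_i^+(1-b_i)$ and $E_-=\sum_i\pi_i^-b_i$. We have $1-E_+\le r_{k-1}E_-$ and $r_0(1-E_-)\le E_+$. With $\bar E=(E_++E_-)/2$, multiplying these gives

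$$1-2\bar E\le(\lambda^{2k-2}-1)E_+E_-\le(\lambda^{2k-2}-1)\bar E^2.$$

Thus $\bar E\ge1/(1+\lambda^{k-1})$.

If a $K$-state machine is reducible, each of its closed classes has at most $K-1$ states. Feed it a long prefix of fair bits, so that it enters a closed class with probability close to one, and continue with either source. Averaging over the two continuations gives $R^{\rm ind}(U)\ge v/(1+\lambda^{N-1})>\tau$. So the machines are eventually irreducible.

Now $\limsup E_\pm\le1/(1+\Lambda)$. The ratio $(1-E_+)/E_-$ is an average of the $r_i$ with weights $\pi_i^-b_i$, and its lower limit is at least $\Lambda$. The ratio $E_+/(1-E_-)$ is an average with weights $\pi_i^-(1-b_i)$, and its upper limit is at most $1/\Lambda$.

Together with $r_{i+1}\le\lambda^2r_i$, this forces $r_i\to\lambda^{2i}/\Lambda$. It also forces $\pi_i^-b_i\to0$ for $i<N$, and $\pi_i^-(1-b_i)\to0$ for $i>0$. The claims follow from $\sum_i\pi_i^-=\sum_ir_i\pi_i^-=1$. □

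We now prove Theorem 6.

*Proof:* Suppose $R^{\rm ind}(K)\le\tau$, and take machines as in Lemma 5. Limits below are along this sequence. Put $\delta=1-\pi_0^+-\pi_N^+$, which is positive and tends to zero.

For $m\in\{+,-\}$, let $h_m(i)$ be the probability of reaching $N$ before $0$ from $i$ under $P^m$, with $h_m(0)=0$ and $h_m(N)=1$. The function $P^mh_m-h_m$ equals some $u_m>0$ at state $0$, equals some $-d_m<0$ at state $N$, and vanishes elsewhere. Stationarity gives $\pi_0^mu_m=\pi_N^md_m$. With $\gamma_m=u_m+d_m$, it follows that

$$\frac{d_+}{\gamma_+}\to\frac1{1+\Lambda},\qquad \frac{d_-}{\gamma_-}\to\frac\Lambda{1+\Lambda}.\tag{13}$$

By complementing the inputs and outputs if necessary, we may assume $\gamma:=\gamma_-\ge\gamma_+$.

By (12), we can fix $\omega\in(0,1/2)$ with

$$(1-2\omega)\big(1+\omega(\Lambda-1)\big)>1.\tag{14}$$

Put $\omega_-=\omega$, $\omega_+=1-\omega$, and $\epsilon=\min(1,\gamma/\sqrt\delta)$. Generate the input from a hidden mode $M_t\in\{+,-\}$ by drawing $x_t$ from Bernoulli$(p_{M_t})$. After each step, with probability $\epsilon$, redraw the mode from $(\omega_+,\omega_-)$.

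The chain $(S_t,M_t)$ is irreducible. Let $(S,M)$ have its stationary law, and let $S'$ be the next state. Each transition probability of this chain is within a factor $\lambda$ of the one obtained by using $P^+$ in both modes. By the tree theorem,

$$\Pr(S\notin\{0,N\})\le\lambda^{4K}\delta.\tag{15}$$

Define

$$Y_m=E[h_m(S')-h_m(S);\,M=m]=u_m\Pr(S=0,M=m)-d_m\Pr(S=N,M=m),$$

so that $|Y_m|\le\gamma$. Stationarity gives

$$E[h_m(S);M=m]=(1-\epsilon)E[h_m(S');M=m]+\epsilon\,\omega_mE\,h_m(S').$$

We rearrange this identity in two ways. First,

$$E[h_m(S);M=m]-\omega_mE\,h_m(S)=\frac{1-\epsilon}\epsilon\,Y_m=O(\sqrt\delta).$$

Write $\chi=\Pr(S=0)$. By (15), it follows that

$$\Pr(S=0,M=m)=\omega_m\chi+o(1),\qquad \Pr(S=N,M=m)=\omega_m(1-\chi)+o(1).\tag{16}$$

Second, $Y_m=\epsilon\big(E[h_m(S');M=m]-\omega_mE\,h_m(S')\big)$. Since $h_+$ and $h_-$ agree on $\{0,N\}$, (15) gives $Y_++Y_-=O(\epsilon\delta)=o(\gamma)$. Substitute (16), and then use (13) and $\gamma_-\ge\gamma_+$:

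$$\chi=\frac{\omega_+d_++\omega_-d_-}{\omega_+\gamma_++\omega_-\gamma_-}+o(1)\ge\frac{1+\omega(\Lambda-1)}{1+\Lambda}-o(1).$$

By (15) and (16), the long-run excess loss over the constant prediction "1" is

$$E[(2x-1)(1-b_S)]=v(1-2\omega)\chi+o(1)\ge\tau(1-2\omega)\big(1+\omega(\Lambda-1)\big)-o(1).$$

The input is independent of the machine's random choices, so this is a lower bound on $R^{\rm ind}(U)$. By (14), it contradicts the choice of the machines. □

## VI. Conclusion and Summary

For the square-error loss, we have replaced the order bound of [12] by the exact minimax regret of randomized machines, for every number of states. A linear array of states attains this value for Bernoulli sources, and approaches it on all sequences as its transitions are slowed down. The principle conjectured by Meron and Feder thus holds as an equality for this loss. For the 0–1 loss, the equality fails for every $K\ge3$.

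Our proof does not give the size of the gap for the 0–1 loss. We also leave open whether the two settings agree at every $K$ for the self-information loss.

## Appendix I: Proof of Lemma 2

The function $\beta$ maps $(-\infty,1-s]$ increasingly onto $(-\infty,1-2s]$, with inverse

$$\phi(y)=\tfrac12\Big(1+y-\sqrt{(1-y)^2-4R}\Big).$$

Extend it by $\phi(y)=(1+y)/2$ for $y>1-2s$. Then $\phi$ is jointly continuous, and nondecreasing in both $y$ and $R$. For each $R$, define $f_0=s$ and $f_{j+1}=\phi(\alpha(f_j))$.

If $\alpha(f_j)\le1-2s$, then $\beta(f_{j+1})=\alpha(f_j)$ and $f_j<f_{j+1}\le1-s$. Otherwise $f_{j+1}$ and all later terms exceed $1-s$. So (2) has a solution exactly when this sequence has $f_N+s=1$, and the solution is then this sequence.

In both cases $s\le f_{j+1}\le f_j+2s$. Since $\alpha$ increases with $R$, and with $f$ for $f\ge s$, induction shows that $f_j$ is continuous and nondecreasing in $R$. Thus $f_N+s$ is continuous and strictly increasing in $R$. It tends to $0$ as $R\to0$ and is at least $1$ at $R=1/4$. Hence it equals $1$ exactly once.

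Finally, $\alpha(1-f)=1-\beta(f)$, so the sequence $1-f_{N-j}$ also satisfies (2). By uniqueness it equals $f_j$. □

## Appendix II: Proof of Theorem 5

Fix $j$ and write $f=f_j$, $a=R/f$, and $b=R/(1-f)$. Then $a,b\le s$, and

$$\Delta_j:=y_{j+1}-y_j=a+b=\frac R{f(1-f)},\qquad a-b=(1-2f)\Delta_j.$$

Expanding around $f$ gives

$$\int_{y_j}^{y_{j+1}}y(1-y)\,dy=R+\frac{(1-2f)^2\Delta_j^2}2-\frac{a^3+b^3}3=R+\frac{\Delta_j^2}2+O(R\Delta_j).$$

Sum over $j$. Since $y_0=1-y_K\le s$ and $\sum_j\Delta_j\le1$,

$$\frac16=KR+\frac12\sum_j\Delta_j^2+O(R).$$

By symmetry, $\frac12\sum_j\Delta_j^2=R\sum_j\Delta_j/f_j$. Both $\Delta_j/f_j$ and $\ln(y_{j+1}/y_j)$ lie between $\Delta_j/y_{j+1}$ and $\Delta_j/y_j$. They therefore differ by at most $2s(1/y_j-1/y_{j+1})$, and these bounds sum to at most $2s/y_0\le3$. Hence

$$\sum_j\frac{\Delta_j}{f_j}=\ln\frac{y_K}{y_0}+O(1)=\frac12\ln\frac1R+O(1).$$

We conclude that $1/R=6K+3\ln(1/R)+O(1)$. This implies $\ln(1/R)=\ln K+O(1)$, and the theorem follows. □
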